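# Equivariant semidefinite programs with low-degree data: graph isomorphism needs exponential size, perfect graphs do not

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramana's paper on exact duality closes with two suggestions: that some semidefinite relaxation of graph isomorphism is exact, and that the recognition of perfect graphs reduces to semidefinite feasibility. We settle both for formulations that make no use of the vertex labels.

A semidefinite system whose data depend on an $n$-vertex graph is called *equivariant* if each relabeling changes its space of slack matrices by a congruence that does not depend on the graph. We prove the following.

(i) There are two nonisomorphic graphs on which every equivariant system of order at most $2^{cn}$, with data of degree at most $cn$ in the adjacency matrix, gives the same answer. Here $c>0$ is an absolute constant. The coefficients are arbitrary reals, the number of variables is unrestricted, and no constraint qualification is assumed.

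(ii) More generally, an equivariant system of low degree is no stronger than counting logic, with a number of variables determined by its order and degree.

(iii) Perfect graphs are recognized by an equivariant linear program of polynomial size. This rests on the known structure theory of odd holes.

(iv) In (i), equivariance cannot be weakened to invariance of the projected feasible region.

*Keywords:* Semidefinite programming; Graph isomorphism; Perfect graphs; Symmetry; Counting logic

## 1. Introduction

### 1.1. Problem of interest

The Semidefinite Feasibility Problem (SDFP) asks whether a given affine space of symmetric matrices contains a positive semidefinite (PSD) matrix. Ramana [24] gave an exact theorem of the alternative for it, and asked which combinatorial problems it can express.

Two graphs with adjacency matrices $A,B$ are isomorphic iff the system

$$A=PBP^{\mathrm T},\qquad P\ \text{doubly stochastic}\tag{GI}$$

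is feasible. He conjectured that some semidefinite relaxation of this system, or of its integer version, is exact. He named the recognition of perfect graphs as a second candidate for reduction to SDFP.

To address the conjecture we must say what a formulation is. We identify a graph on $[n]=\{1,\dots,n\}$ with its adjacency matrix, and write $\pi A$ for the graph $A$ relabeled by a permutation $\pi$.

**Definition 1** (*Template*). A *template of order $s$* is an expression

$$Q(A,x)=Q_0(A)-\sum_{i=1}^m x_iQ_i(A),$$

where each $Q_i$ maps graphs on $[n]$ to real symmetric $s\times s$ matrices. Put

$$L(A)=\{Q(A,x)\mid x\in\mathbb R^m\}.$$

The template *accepts* $A$ if $L(A)$ contains a PSD matrix. It has *degree* at most $d$ if all entries of the $Q_i(A)$ are polynomials of degree at most $d$ in the entries of $A$.

**Definition 2** (*Equivariance*). A template is *equivariant* if for every permutation $\pi$ of $[n]$ there is a nonsingular matrix $T_\pi$ such that

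$$L(\pi A)=T_\pi L(A)T_\pi^{\mathrm T}\qquad\text{for all graphs }A.$$

The matrices $T_\pi$ need not be permutation matrices or even orthogonal, and they need not form a representation. Nothing is asked of the variables $x$. A system of linear equations $h(A,x)=0$ can be included through the block $\left[\begin{smallmatrix}0&h^{\mathrm T}\\ h&0\end{smallmatrix}\right]$.

For isomorphism we fix $B$ and regard a relaxation of (GI) as a template in $A$. The template may depend on $B$ in any way at all. The Sherali–Adams and Lasserre relaxations of (GI) are equivariant templates of degree one, and they remain so after any change of basis.

### 1.2. On semidefinite reducibility

The complexity of SDFP in the Turing model is open. It is at least as hard as comparing integers given by arithmetic circuits [27], and it has recently been placed in the counting hierarchy [21]. An exact formulation can therefore exploit doubly exponentially small quantities, and a lower bound has to allow for this.

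Some restriction on formulations is unavoidable. A linear program can simulate a Boolean circuit, so an unrestricted superpolynomial lower bound for isomorphism would be a circuit lower bound. For the same reason, the unrestricted question for perfect graphs was answered by the polynomial recognition algorithm of [9]. Such simulations generally depend on the order of the vertices. Definition 2 excludes this dependence.

### 1.3. Notation

We write $\mathcal S_s$ for the symmetric $s\times s$ matrices and $X\bullet Y$ for the trace inner product. The symmetric and alternating groups are $\mathrm{Sym}(n)$ and $\mathrm{Alt}(n)$. The set of neighbours of a vertex $v$ is $N(v)$, and $N(T)=\bigcup_{v\in T}N(v)$.

Let $C^\kappa$ be first-order logic on graphs with $\kappa$ variables and counting quantifiers. For vertex tuples $u,u'$ of length $j\le\kappa$, write $(A,u)\equiv_\kappa(A',u')$ if they satisfy the same formulas of $C^\kappa$. For $j=0$ we write $A\equiv_\kappa A'$. This holds iff the $(\kappa-1)$-dimensional Weisfeiler–Leman algorithm fails to distinguish the two graphs [8].

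A *$\kappa$-invariant of arity $j$* is a real function $f(A,u)$, defined for all graphs $A$ on $[n]$ and all $u\in[n]^j$, that is constant on the classes of $\equiv_\kappa$. We allow further *auxiliary* indices from finite sets, on which permutations act trivially.

**Definition 3** (*Width*). Let $w\ge2$. A template has *width* at most $w$ if every entry of every $Q_i(A)$ is a linear combination of functions $A\mapsto f(A,e)$, where $f$ is a $w$-invariant and $e\in[n]^w$.

Degree $d\ge1$ implies width at most $2d$. Width is the more generous measure. For example, the entries of all powers of $A$ have width at most three.

### 1.4. On the existing lower bounds

*Particular hierarchies.* The Sherali–Adams hierarchy for isomorphism has essentially the strength of counting logic [3]. The Lasserre hierarchy needs $\Omega(n)$ levels [12, 22], and it too is bounded by counting logic [2, 25].

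*Programs whose coordinates are permuted.* Atserias, Dawar and Ochremiak [1] bound by counting logic all linear programs in which relabelings permute the variables. Atserias and Fijalkow [2], following Dawar and Wang [13], show that exact semidefinite feasibility is definable in infinitary counting logic when the system is presented as a relational structure. This covers definable systems whose rows and variables are indexed by short tuples of vertices. Papers [1] and [2] are the closest to our lower bound.

*Lifts of polytopes.* Fawzi, Saunderson and Parrilo [15] use low-dimensional representations to bound equivariant semidefinite lifts. See also [7, 19]. These results concern lifts or approximations of a fixed polytope. A template only has to give the correct answer on graphs, and the graph may enter its coefficient matrices.

Our contribution to the lower bound is a normal form. We show that an indexing by short tuples can always be produced from Definition 2 and bounds on the order and width.

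### 1.5. The main results

**Theorem 4** (Transfer Theorem). *Let $k\ge1$, $w\ge 2$ and $\kappa=2w+4k\le n-2$. Consider an equivariant template of width at most $w$ whose order satisfies*

$$s^2<\binom{\lceil n/12\rceil}{k}.$$

*If it accepts $A$ and $A\equiv_\kappa A'$, then it accepts $A'$.*

**Theorem 5** (Isomorphism). *There is $c>0$ such that, for all large $n$, there are nonisomorphic graphs $B,B'$ on $[n]$, of bounded degree, with the following property. Every equivariant template of order at most $2^{cn}$ and width at most $2cn$ accepts both or neither. In particular, this holds for equivariant templates of that order and of degree at most $cn$.*

One pair of graphs defeats all these templates. It therefore also defeats any procedure that sees the graph only through adaptive queries to them.

**Theorem 6** (Perfect graphs). *For every $n$ one can construct, in time polynomial in $n$, an equivariant template of degree one with diagonal matrices that accepts exactly the perfect graphs. Moreover, there is an absolute constant $\kappa$ such that $\equiv_\kappa$ preserves perfection.*

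Theorem 4 is proved in Section 2, Theorem 5 in Section 3, and Theorem 6 in Section 4. Section 3 also shows why equivariance is needed.

## 2. Derivation of the Transfer Theorem

### 2.1. A brief sketch of the derivation

We first choose the matrices $T_\pi$ inside a compact group. After averaging over the elements that induce the identity permutation, $\mathrm{Sym}(n)$ acts on a matrix algebra of dimension at most $s^2$. A representation this small embeds, as an $\mathrm{Alt}(n)$-module, in a space of functions of $k$ vertices.

We then replace the original variables by canonical ones. In the resulting system all coefficients are $\kappa$-invariants. A feasible solution can be projected onto the algebra of $\kappa$-invariants, and the projected solution can be copied from $A$ to $A'$.

### 2.2. Some useful facts

**Proposition 7.** *The following hold for arities at most $\kappa$.*

(i) *A function of the pattern of equalities and adjacencies in a tuple is a $\kappa$-invariant.*

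(ii) *A function of several $\kappa$-invariants, each evaluated on a subtuple taken in any order, is a $\kappa$-invariant.*

(iii) *The sum of a $\kappa$-invariant over one vertex index is a $\kappa$-invariant.*

(iv) *If $f$ is a $\kappa$-invariant, $f(A,\cdot)=0$ and $A\equiv_\kappa A'$, then $f(A',\cdot)=0$.*

**Proof.** Parts (i) and (ii) follow from the definition. For fixed $n$ there are finitely many classes, so each is defined by a formula. Counting quantifiers then show that equivalent tuples have equally many extensions in each class, which gives (iii). For (iv), sum $f^2$ over all indices. □

**Proposition 8** [16, Chapter XV, Theorem 3.1]. *A Lie group with finitely many connected components has a compact subgroup that meets every component.*

We use the following standard facts about $\mathrm{Sym}(n)$, for which see [26]. Its irreducible real representations $S^\lambda$ are indexed by the partitions $\lambda$ of $n$. The dimension of $S^\lambda$ is the number of standard tableaux of shape $\lambda$, and is given by the hook formula. For the conjugate partition $\lambda'$, the representations $S^\lambda$ and $S^{\lambda'}$ are isomorphic on $\mathrm{Alt}(n)$. If $\lambda_1\ge n-k$, then $S^\lambda$ occurs in $\mathbb R^{[n]^k}$.

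**Lemma 9.** *Let $q=\lceil n/12\rceil$. If $\dim S^\lambda<\binom qk$, then $\lambda_1>n-k$ or $\lambda'_1>n-k$.*

**Proof.** The hypothesis implies $k\le q$. We may assume $\lambda_1\ge\lambda'_1$. If $\lambda_1<n/12$, all hook lengths are below $n/6$, and

$$\dim S^\lambda\ge \frac{n!}{(n/6)^n}\ge(6/e)^n>2^n,$$

a contradiction. Hence $\lambda_1\ge q$.

Suppose $n-\lambda_1\ge k$. Consider the subdiagram consisting of the first row and the next $k$ cells in reading order. Put $1,\dots,k$ in the first $k$ cells of the first row. The other $\lambda_1-k$ cells of that row and the $k$ lower cells can now be filled in any interleaving of their reading orders. This gives $\binom{\lambda_1}{k}\ge\binom qk$ standard tableaux, each of which extends to shape $\lambda$. This is again a contradiction. □

The next fact is standard in symmetry reduction [5, 23].

**Lemma 10.** *Let $\mathcal X$ be an algebra of real matrices that contains the identity and is closed under transposition. The orthogonal projection of a PSD matrix onto $\mathcal X$ has the form $RR^{\mathrm T}$ with $R\in\mathcal X$.*

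**Proof.** Let $Y$ be the projection of $X\succeq0$. It is symmetric, and its negative part $Y_-\succeq 0$ is a polynomial in $Y$. Thus

$$0\le X\bullet Y_-=Y\bullet Y_-=-Y_-\bullet Y_-,$$

so $Y\succeq0$. Take $R=Y^{1/2}$, which is also a polynomial in $Y$. □

### 2.3. From congruences to permutations

Fix a template as in Theorem 4.

**Lemma 11.** *There are a set $\Omega=[n]^k\times[r]$ and a linear map $\Phi$ from $\mathcal S_s$ to the symmetric $\Omega\times\Omega$ matrices such that, for every graph $A$:*

(i) *$L(A)$ contains a PSD matrix iff $\Phi(L(A))$ does;*

(ii) *$\Phi(L(\pi A))=P_\pi\Phi(L(A))P_\pi^{\mathrm T}$ for all $\pi\in\mathrm{Alt}(n)$, where $P_\pi$ is the permutation matrix of $\pi$ on $\Omega$.*

**Proof.** Let

$$H=\{(\pi,T)\in \mathrm{Sym}(n)\times GL_s(\mathbb R)\mid TL(A)T^{\mathrm T}=L(\pi A)\ \ \forall A\}.$$

By equivariance, $L(A)$ and $L(\pi A)$ have the same dimension. The equalities may therefore be replaced by inclusions, which are polynomial equations in $T$. So $H$ is a real algebraic group and has finitely many components.

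The group $H$ maps onto the discrete group $\mathrm{Sym}(n)$. By Proposition 8, so does some compact subgroup $\Gamma$. Choose $S$ such that $STS^{-1}$ is orthogonal for all $(\pi,T)\in\Gamma$. After replacing $Q$ by $SQS^{\mathrm T}$, a change that can be absorbed in $\Phi$, we may assume that these $T$ are orthogonal.

Let $\Gamma_0$ be the kernel of $\Gamma\to\mathrm{Sym}(n)$, and let $\mathcal C$ be the algebra of matrices commuting with $\Gamma_0$. Let $\bar X\in\mathcal C$ be the average of $TXT^{\mathrm T}$ over $\Gamma_0$. Averaging preserves positive semidefiniteness and maps the affine space $L(A)$ into itself.

Since $\Gamma_0$ is normal, conjugation by an element $(\pi,T)$ of $\Gamma$ commutes with averaging and preserves $\mathcal C$. Its action on $\mathcal C$ depends only on $\pi$. We obtain an orthogonal representation $\rho$ of $\mathrm{Sym}(n)$ on $\mathcal C$, of dimension at most $s^2$.

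We now pass to the regular representation of $\mathcal C$, as in [14]. For symmetric $Y\in\mathcal C$, let $\Lambda(Y)$ be the symmetric operator $Z\mapsto YZ$ on $\mathcal C$. Then $\Lambda(Y)\succeq0$ iff $Y\succeq0$. Indeed, $Z\bullet YZ=\mathrm{Tr}(Z^{\mathrm T}YZ)$, and one may take for $Z$ the projection onto the negative eigenspace of $Y$. Also

$$\Lambda(TYT^{\mathrm T})=\rho(\pi)\Lambda(Y)\rho(\pi)^{\mathrm T}\qquad\text{for }(\pi,T)\in\Gamma.$$

By Lemma 9, every irreducible constituent of $\rho$ embeds in $\mathbb R^{[n]^k}$ as an $\mathrm{Alt}(n)$-module. Let $r$ be the number of constituents. Then there is an injective linear map $J:\mathcal C\to\mathbb R^\Omega$ with $J\rho(\pi)=P_\pi J$ for all even $\pi$. Define

$$\Phi(X)=J\Lambda(\bar X)J^{\mathrm T}.$$

As $J$ is injective, $\Phi(X)\succeq0$ iff $\bar X\succeq0$, and (i) follows. For $(\pi,T)\in\Gamma$ with $\pi$ even, we have $\Phi(TXT^{\mathrm T})=P_\pi\Phi(X)P_\pi^{\mathrm T}$, and (ii) follows. □

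### 2.4. A normal form

Lemma 11 gives the rows an indexing by tuples. We next do the same for the variables. Put $\ell=w+2k$, so that $\kappa=2\ell$.

**Lemma 12.** *There is an index set $I$, whose elements consist of $\ell$ vertices and auxiliary indices, such that*

$$\Phi(L(A))=\{b_A+M_Ay\mid y\in\mathbb R^I\}\qquad\text{for all graphs }A,$$

*where the arrays $b_A$ and $M_A$ are $\kappa$-invariants of arities $2k$ and $2k+\ell$.*

**Proof.** Let $\chi_1,\dots,\chi_t$ be the indicator functions of the $\equiv_w$-classes of pairs $(A,e)$ with $e\in[n]^w$. Put $I=[n]^w\times[t]\times\Omega\times\Omega$. For $y\in\mathbb R^I$ define the $\Omega\times\Omega$ matrix

$$E_Ay=\sum_{e,\,i}\chi_i(A,e)\,y(e,i,\cdot,\cdot).$$

Consider the affine space

$$\mathcal L=\{y\mid E_Ay\in\Phi(L(A))\ \text{ for all graphs }A\}.$$

For each fixed $x$, the width hypothesis provides a vector $y$ with $E_Ay=\Phi(Q(A,x))$ for all $A$ simultaneously. This vector lies in $\mathcal L$. Hence $E_A\mathcal L=\Phi(L(A))$ for every $A$.

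Since $\chi_i(\pi A,\pi e)=\chi_i(A,e)$, we have $E_{\pi A}(\pi y)=P_\pi(E_Ay)P_\pi^{\mathrm T}$. By Lemma 11(ii), $\mathcal L$ is invariant under $\mathrm{Alt}(n)$. So are its point $y_0$ of least norm and the orthogonal projector $\Pi$ onto $\mathcal L-y_0$.

An entry of $\Pi$ has $2\ell\le n-2$ vertex indices, and $\mathrm{Alt}(n)$ is $(n-2)$-transitive. Thus the entries of $\Pi$ and $y_0$ depend only on the auxiliary indices and on the pattern of equalities among the vertices. Set $b_A=E_Ay_0$ and $M_A=E_A\Pi$. Forming these products involves at most $2\ell=\kappa$ vertex indices, so Proposition 7 applies. □

### 2.5. Proof of Theorem 4

With the normal form in hand one could appeal to [2], at some cost in constants. We give a direct argument, similar in spirit to those of [23, 25].

Let $\mathcal Y\subseteq\mathbb R^I$ and $\mathcal X\subseteq\mathbb R^{\Omega\times\Omega}$ be the spaces of arrays $f(A,\cdot)$, where $f$ ranges over the $\kappa$-invariants of the appropriate shape. As $3k\le\kappa$, Proposition 7 shows that $\mathcal X$ is an algebra as in Lemma 10.

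As $2k+\ell\le\kappa$, the same proposition gives

$$b_A\in\mathcal X,\qquad M_A\mathcal Y\subseteq\mathcal X,\qquad M_A^{\mathrm T}\mathcal X\subseteq\mathcal Y.$$

The last inclusion implies $M_A\mathcal Y^\perp\subseteq\mathcal X^\perp$.

Suppose that $A$ is accepted. By Lemmas 11 and 12, $b_A+M_Ay\succeq0$ for some $y$. Let $\hat y$ be the projection of $y$ onto $\mathcal Y$. The projection of $b_A+M_Ay$ onto $\mathcal X$ is then $b_A+M_A\hat y$. By Lemma 10, it equals $RR^{\mathrm T}$ for some $R\in\mathcal X$.

Write $\hat y=f(A,\cdot)$ and $R=g(A,\cdot)$ with $\kappa$-invariants $f$ and $g$. For a variable graph $G$, the array

$$b_G+M_Gf(G,\cdot)-g(G,\cdot)\,g(G,\cdot)^{\mathrm T}$$

is a $\kappa$-invariant that vanishes at $G=A$. By Proposition 7(iv), it vanishes at $G=A'$. Hence $\Phi(L(A'))$ contains a PSD matrix, and $A'$ is accepted. □

## 3. Graph isomorphism

### 3.1. The lower bound

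We use the theorem of Cai, Fürer and Immerman [8] in its uncoloured form, for which see also [28]. There is $\gamma>0$ such that, for all large $n$, there are nonisomorphic graphs $B,B'$ on $[n]$, of bounded degree, with $B\equiv_{\lfloor\gamma n\rfloor}B'$. One applies their construction to cubic expanders and pads with isolated vertices.

**Proof of Theorem 5.** We may assume $\gamma\le1/3$. Put $k=\lfloor\gamma n/8\rfloor$ and $w=\lfloor\gamma n/4\rfloor$. Then $2w+4k\le\gamma n\le n-2$. Since $k\le n/24$, we have $\binom{\lceil n/12\rceil}{k}\ge2^k$.

By Theorem 4, an equivariant template of width at most $w$ that separates $B$ from $B'$ has order at least $2^{k/2}$. Take $c=\gamma/20$. □

The tradeoff in Theorem 4 is sharp up to a constant in the exponent, over a wide range.

**Corollary 13.** *Fix $\varepsilon>0$. Let $\kappa_0$ be the least number with $A\not\equiv_{\kappa_0}B$, and suppose $16\le\kappa_0\le n^{1-\varepsilon}$. For large $n$, the least order of an equivariant template of degree one that accepts $B$ and rejects $A$ is $n^{\Theta(\kappa_0)}$.*

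**Proof.** For the lower bound take $w=2$ and $k=\lfloor(\kappa_0-5)/4\rfloor$. Then $2w+4k<\kappa_0$ and $\kappa_0/8\le k\le\kappa_0/4$. Theorem 4 gives

$$s^2\ge\left(\frac n{12k}\right)^k\ge\left(\frac{n^\varepsilon}3\right)^{\kappa_0/8}.$$

For the upper bound, consider the system $AP=PB$ with $P$ doubly stochastic. By [3], its Sherali–Adams relaxation of level $O(\kappa_0)$ is infeasible. □

### 3.2. Equivariance cannot be dropped

One might hope to assume only that the projection of the feasible region onto the space of adjacency matrices is invariant. The following result shows that this is not enough. The idea of cutting off the rejected vertices of the cube by a small margin is taken from Hrubeš [17].

**Theorem 14.** *Let $\mathcal P$ be a nonempty set of graphs on $[n]$ that is closed under relabeling and is decided by a Boolean circuit with $t$ gates of fan-in at most two. There is a $\mathrm{Sym}(n)$-invariant polytope in $[0,1]^{\binom n2}$ whose integer points are exactly $\mathcal P$, and which is a projection of a polyhedron with $O(t+n^2)$ inequalities.*

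**Proof.** Write the circuit with NOT and OR gates. Give each gate a variable $z\in[0,1]$, and impose

$$z=1-z_1\quad(\text{NOT}),\qquad\qquad z_i\le z\le\sum_jz_j\ \ \forall i\quad(\text{OR}).\tag{1}$$

Require the output to be $1$. On integer inputs, (1) forces the correct value at every gate. So the projection $P$ onto the inputs is a polytope whose integer points are $\mathcal P$.

By compactness there is $\delta\in(0,\frac12)$ such that $P$ is contained in

$$K=\{a\in[0,1]^{\binom n2}\mid \|a-v\|_1\ge\delta\ \text{ for every graph }v\notin\mathcal P\}.$$

Each function $\|a-v\|_1$ is affine on the cube. Thus $K$ is an invariant polytope whose integer points are $\mathcal P$. It contains

$$R=\Big\{a\in[0,1]^{\binom n2}\ \Big|\ \sum_i\min(a_i,1-a_i)\ge\delta\Big\},$$

which has a lift with $O(n^2)$ inequalities.

A point of $K\setminus R$ is within distance $\delta$ of some $v\in\mathcal P$. It is therefore a convex combination of $v$ and the points at distance $\delta$ from $v$ along the edges of the cube. Those points lie in $R$. Hence $K=\mathrm{Conv}(P\cup R)$, and the disjunctive formulation of Balas [6] gives the required lift. □

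Take for $\mathcal P$ the isomorphism class of the graph $B$ in Theorem 5. Since $B$ has bounded degree, $t$ is polynomial in $n$ [20]. We obtain the following.

**Corollary 15.** *There are $\mathrm{Sym}(n)$-invariant polytopes in $\mathbb R^{\binom n2}$ that have linear lifts of polynomial size, while all their equivariant semidefinite lifts have order $2^{\Omega(n)}$.*

A superpolynomial gap for linear lifts under relabeling was shown in [18]. An exponential gap for semidefinite lifts, under a group that includes sign changes, appears in [15].

For an arbitrary graph $B$, Babai's algorithm [4] and Theorem 14 give an invariant polytope with a lift of quasipolynomial size. So the exponential bound of Theorem 5 is false without equivariance.

## 4. Perfect graphs

The known recognition algorithms choose shortest paths arbitrarily, which an equivariant program cannot do. We remove these choices by working with all shortest paths at once.

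### 4.1. An overview of known structure

A *hole* is an induced cycle of length at least four.

A *pyramid* is an induced subgraph formed by a triangle $b_1b_2b_3$, a further vertex $a$, and paths $P_i$ from $a$ to $b_i$. The paths meet only in $a$, there are no further edges, and at most one path has length one. Two of the paths have the same parity, so a pyramid contains an odd hole.

A pyramid is *optimal* if the graph has no pyramid with fewer vertices. Its *frame* consists of $a$, the $b_i$, the neighbours $s_i$ of $a$ on $P_i$, and the vertices $m_i\in P_i$ with $d_{P_i}(a,m_i)-d_{P_i}(m_i,b_i)\in\{0,1\}$.

A *jewel* consists of a cycle $v_1\cdots v_5$ in which $v_1v_3$, $v_2v_4$ and $v_1v_4$ are nonedges, together with an induced path from $v_1$ to $v_4$ whose interior avoids $v_2,v_3,v_5$ and their neighbours. Closing this path through $v_5$ or through $v_3,v_2$, according to its parity, gives an odd hole.

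Let $C$ be a shortest odd hole. A vertex outside $C$ is *major* if its neighbours on $C$ do not all lie in a three-vertex subpath of $C$. The hole is *clean* if there is no major vertex.

**Proposition 16.** *The following hold.*

(i) [10] *A graph is perfect iff neither it nor its complement has an odd hole.*

(ii) [9, Section 2] *Consider an optimal pyramid, and let $F_i$ be the set of vertices with no neighbour in $\{s_j,b_j\mid j\ne i\}$. Replace the part of $P_i$ between $s_i$ and $m_i$, or between $m_i$ and $b_i$, by any shortest path with the same ends and with interior in $F_i$. The result is an optimal pyramid.*

(iii) [9, Section 4] *Suppose there is no pyramid or jewel, and let $C$ be a clean shortest odd hole. The shorter arc between two nonadjacent vertices of $C$ is a shortest path. Replacing it by any shortest path with the same ends gives a clean shortest odd hole.*

(iv) [11, Section 3] *Suppose there is no pyramid, jewel or hole of length five. Let $C$ be a shortest odd hole and $x$ a major vertex. There is an edge of $C$ such that $x$, and every major vertex not adjacent to $x$, is adjacent to one of its ends.*

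### 4.2. Tests and linear programs

A *test* is a predicate of a graph, a fixed number of vertices, and a fixed number of integers in $\{0,\dots,n\}$. It is built from adjacency, equality, and polynomial time relations among the integers, by finitely many uses of:

- Boolean connectives;
- quantifiers over vertices or integers;
- the *walk rule*: if "$v\in F$" is a test, possibly with further parameters, then so is the predicate $W_F(p,q,t)$ saying that some walk from $p$ to $q$ has length at most $t$ and interior in $F$.

**Lemma 17.** *A test without free parameters is decided by an equivariant diagonal template of degree one, which can be constructed in time polynomial in $n$. It is also a $\kappa$-invariant, for some $\kappa$ independent of $n$.*

**Proof.** Introduce a gate for each subformula and each assignment to its parameters. Expand the walk rule by $W_F(p,q,0)\Leftrightarrow p=q$ and

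$$W_F(p,q,t)\iff W_F(p,q,t-1)\ \vee\ \exists v\,\big[W_F(p,v,t-1)\wedge(v=p\vee v\in F)\wedge A_{vq}=1\big].$$

Write the quantifiers and connectives with NOT and OR gates, impose (1), and require the output to be $1$. The resulting linear system has polynomial size, and is feasible iff the test holds. A relabeling permutes its gates and inequalities, so it is equivariant.

Let $\kappa$ bound the number of vertex parameters of any gate. By induction and Proposition 7, the gate values are $\kappa$-invariants. □

### 4.3. Layered copies

A *link* is a triple $(p,q,F)$ of two vertices and a vertex set. Its *geodesics* are the shortest paths from $p$ to $q$ with interior in $F$. If these have length $t$, the $j$th *layer* consists of the vertices that occur in position $j$ on some geodesic.

The extreme layers are $\{p\}$ and $\{q\}$. For $0<j<t$, the $j$th layer is

$$\{v\in F\mid W_F(p,v,j)\wedge W_F(v,q,t-j)\}.$$

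Thus membership in a layer is a test whenever membership in $F$ is.

Let $R$ be an odd cycle of length at least five, or a pyramid. *Mark* a nonempty set of its vertices that includes all those of degree three. A *layered copy* of $R$ is a family of disjoint nonempty vertex sets $X_\alpha$, one for each vertex $\alpha$ of $R$, such that:

(a) $X_\alpha$ is a singleton when $\alpha$ is marked;

(b) if $\alpha\ne\beta$ are nonadjacent, no edge joins $X_\alpha$ to $X_\beta$;

(c) if $\alpha,\beta$ are adjacent, every vertex of $X_\alpha$ has a neighbour in $X_\beta$.

A *thread* of $R$ is a path with marked ends whose interior is nonempty and unmarked.

**Lemma 18.** *The following hold.*

(i) *A graph with a layered copy of $R$ has an induced copy of $R$.*

(ii) *Suppose at least two vertices of $R$ are marked. Assign a vertex of the graph to each marked vertex, and to each thread a link with the corresponding ends and the same length. If every choice of geodesics gives an induced copy of $R$, then the layers and the assigned vertices form a layered copy.*

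**Proof.** For (i), start from a marked vertex and use (c) to choose neighbours successively, until the next marked vertex is reached. By (a) the last step arrives at the correct vertex. Doing this along all of $R$ gives a copy, which is induced by (b).

For (ii), distinct layers of one link are disjoint, and only consecutive layers are joined by edges, since geodesics are shortest. Suppose $\alpha,\beta$ do not lie on a common thread. Any two vertices of $X_\alpha$ and $X_\beta$ then occur together in some choice of geodesics. So they are distinct, and they are adjacent iff $\alpha,\beta$ are. Within a thread, (c) follows from the definition of the layers. □

### 4.4. Cleaning

The next construction is that of [11]. We include the proof to make clear that the sets involved are defined by tests. For vertices $c_1,\dots,c_4,x,d_1,d_2,d_3$, put

$$Z_1=\big(N(c_2)\cup N(c_3)\big)\setminus\{c_1,\dots,c_4\},\qquad Y=[n]\setminus\big(Z_1\cup N(x)\cup\{x\}\big).$$

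Let $T$ be the union of the layers of $(d_1,d_3,Y)$ and $(d_2,d_3,Y)$, with $d_1$ and $d_2$ removed. Put

$$Z_2=\big(N(d_1)\cap N(d_2)\big)\ \cup\ \big(N(T)\setminus(T\cup\{d_1,d_2\})\big).$$

**Lemma 19.** *Suppose there is no pyramid, jewel or hole of length five, and let $C$ be a shortest odd hole. For some choice of the eight vertices, $Z_1$ or $Z_2$ is disjoint from $C$ and contains all major vertices.*

**Proof.** The neighbours of a major vertex cut $C$ into arcs. Suppose first that all arcs of all major vertices have length at most two. Then every major vertex is adjacent to an end of every edge of $C$, and $Z_1$ works for any four consecutive vertices of $C$.

Otherwise choose a major vertex $x$ and one of its arcs $D$ so that $D$ is as long as possible. Let $d_1,d_2$ be the ends of $D$, and let $d_3$ be a middle vertex. The complementary arc has length at least three, because $x$ is major. Hence $d_3$ cuts $D$ into arcs $D_1,D_2$, each shorter than half of $C$. Also, $d_1$ and $d_2$ have no common neighbour on $C$.

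Choose consecutive vertices $c_1,\dots,c_4$ of $C$ so that $c_2c_3$ is the edge given by Proposition 16(iv). Then $Y$ contains the interior of $D$ and no major vertex.

Apply Proposition 16(iii) in the graph obtained by deleting the major vertices. It shows that $D_i$ is a geodesic of $(d_i,d_3,Y)$, and that replacing $D_i$ by any other geodesic gives a hole. Both statements are trivial if $D_i$ has length one. Consequently $T$ contains the interior of $D$, and no vertex of $C$ outside $D$ has a neighbour in $T$. So $Z_2$ is disjoint from $C$.

By the maximality of $D$, every major vertex is adjacent to both $d_1$ and $d_2$, or has a neighbour in the interior of $D$. No major vertex lies in $T$, since $T\subseteq Y$. Hence all of them lie in $Z_2$. □

### 4.5. Proof of Theorem 6

Consider the disjunction of the following statements.

(A) There is a hole of length five or a jewel.

(B) For some ten vertices $a,b_i,s_i,m_i$, the set $\{a\}$ and the layers of the six links $(s_i,m_i,F_i)$ and $(m_i,b_i,F_i)$ form a layered copy of a pyramid. Here $F_i$ is defined as in Proposition 16(ii), and links of length zero are allowed.

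(C) For some set $Z$ of the form $Z_1$ or $Z_2$, and some vertices $p_1,p_2,p_3$, the layers of the three links $(p_i,p_{i+1},[n]\setminus Z)$, with indices modulo three, form a layered copy of an odd cycle of length at least five.

Each statement is a test. For (A) this follows from the walk rule. For (B) and (C), quantify over the vertices and over the lengths of the links. The vertices of $R$ are then named by pairs of integers, and adjacency in $R$ is an arithmetic relation. The definition of a layered copy needs only a bounded number of further quantifiers.

By Lemma 18(i), each statement implies that there is an odd hole. Conversely, suppose there is an odd hole and (A) fails.

*Case 1: there is a pyramid.* Take an optimal one and mark its frame. A replacement as in Proposition 16(ii) preserves the number of vertices, and hence the lengths of the paths and the frame. We may therefore replace all six parts in turn by arbitrary geodesics. By Lemma 18(ii), (B) holds.

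*Case 2: there is no pyramid.* Let $C$ be a shortest odd hole. Its length is at least seven. Delete the set $Z$ of Lemma 19, so that $C$ becomes clean. Choose $p_1,p_2,p_3$ to cut $C$ into arcs that are as equal as possible. Each arc has length at least two and is shorter than half of $C$. By Proposition 16(iii), we may replace the three arcs in turn by arbitrary geodesics. By Lemma 18(ii), (C) holds.

Thus having an odd hole is a test. Applying it to the graph and to its complement, we see from Proposition 16(i) that perfection is a test. Lemma 17 completes the proof. □

## 5. Concluding remarks

For equivariant formulations of low degree, Ramana's two candidates behave in opposite ways. Isomorphism requires exponential order, even with exact feasibility and arbitrary real coefficients. Perfection requires only polynomially many linear inequalities.

These results do not determine the complexity of SDFP, which is the principal open problem of [24]. Nor do they decide whether graph isomorphism reduces to SDFP by a reduction that uses the vertex labels. Theorem 14 shows that ruling out all polynomial-size formulations would require a circuit lower bound for isomorphism.

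The linear program of Theorem 6 relies on the Strong Perfect Graph Theorem and on the structure of shortest odd holes, and it gives no faster recognition algorithm. It would be interesting to find a polynomial-size semidefinite characterization of perfection whose correctness follows from convex duality alone.
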